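# A Regret Formula for Expected Improvement and GP-UCB in Smooth Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected improvement (EI) can be run with the largest posterior mean as its reference value, with a rescaled variance, or with a posterior sample of the maximum as its reference value (GP-EIMS). Upper bounds alone cannot rank these choices. We determine the regret of all three, and of GP-UCB, from above and below, for smooth Gaussian process priors and a space-filling initial design of size $T^\zeta$, for any $\zeta\in(0,1/2)$. A single formula covers every case. It involves the noise level, an effective exploration parameter, and the dimension $D$ of the face containing the maximizer, but not the kernel. With their theoretical parameters, GP-UCB and rescaled EI have Bayesian cumulative regret of order exactly $\sqrt{T\log T}$, and we find the leading constants. Unscaled EI has typical regret of order $D^{3/2}\sqrt T$. GP-EIMS attains the minimum of the formula, $(\sqrt2D+O(\sqrt D))\sigma\sqrt T$, without tuning.

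## 1 Introduction

Bayesian optimization (BO) maximizes an unknown function by fitting a Gaussian process (GP) to noisy evaluations and querying the maximizer of an acquisition function (AF). The two standard AFs each contain a quantity that controls exploration. For the GP upper confidence bound (GP-UCB) it is the confidence parameter (Srinivas et al., 2010). For expected improvement (EI) it is the reference value (Mockus et al., 1978).

With noisy data, a natural reference value is the largest posterior mean. Wang and de Freitas (2014) obtained regret bounds for this choice after enlarging the posterior variance. Takeno et al. (2025) proposed GP-EIMS, which keeps the variance and uses the maximum of a posterior sample as the reference value. They proved bounds of nearly the same order for both methods, yet GP-EIMS was clearly better in their experiments. This leaves three questions. Does rescaling really increase the regret? Is the sampled maximum better than the posterior mean without rescaling? How much exploration is the right amount?

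We answer these questions for smooth priors and large horizons $T$. Let $\sigma^2$ be the noise variance, and let $D$ be the dimension of the face of the domain that contains the maximizer. After a small initial design, each algorithm has an effective exploration parameter $\beta$, and its regret is

$$
\sigma\sqrt T\,\Psi(D,\beta),\qquad 
\Psi(D,\beta)=\frac{D}{\sqrt2}\left(\sqrt{\frac{\beta}{D+2}}+\sqrt{\frac{D+2}{\beta}}\right).
\tag{1}
$$

The formula holds from above and below, up to a factor $1+C\beta^{-1/2}$ with an absolute constant $C$ (Theorem 4.6). Its consequences are as follows, where $M_D\in[\sqrt{2/\pi},\sqrt2]$ is explicit.

| Algorithm | $\beta$ | Regret divided by $\sigma\sqrt T$ |
|---|---|---|
| GP-UCB, $\beta_t\asymp\log t$ | $\beta_T$ | $(1+o(1))\,D\sqrt{\beta_T/(2D+4)}$ |
| Rescaled EI, $\nu_t\asymp\log t$ | $M_D^2\nu_T$ | $(1+o(1))\,M_DD\sqrt{\nu_T/(2D+4)}$ |
| Unscaled EI | $M_D^2$ | $\Theta(D^{3/2})$ |
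| GP-EIMS | $D+2$ | $\sqrt2D+O(\sqrt D)$ |

Thus the theoretical parameters lose a factor of order $\sqrt{\log T}$, and unscaled EI loses a factor of order $\sqrt D$. The formula is minimized at $\beta=D+2$, which GP-EIMS selects without knowing $D$. The $\sqrt{T\log T}$ lower bound also holds with no initial design (Theorem 4.8).

## 2 Preliminary

**Bayesian Optimization:** Let $\mathcal X=[0,1]^d$, and let $f^*=f(x^*)$ be the maximum of $f:\mathcal X\to\mathbb R$. Query $x_t$ returns $y_t=f(x_t)+\epsilon_t$, with independent $\epsilon_t\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. The *face dimension* $d^*$ is the number of coordinates of $x^*$ in $(0,1)$.

**Gaussian Process Model:** We work under the following assumption.

**Assumption 2.1.** $f\sim\mathcal{GP}(0,k)$, where $k$ is stationary and $k(x,x)=1$. The spectral density of $k$ is continuous and positive, and has a finite moment of some order larger than 4.

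This includes the squared exponential (SE) kernel and all Matérn kernels of smoothness larger than 2. By the theorems of Kolmogorov and Fernique, $\|f\|_{C^{2,\alpha}}$ has all moments for some $\alpha\in(0,1)$, which we fix. The covariance of $\nabla f(x)$ is nonsingular.

Let $\mathcal D_t$ be the first $t$ observations. We write $\mathbb E_t$, $\mathrm{Cov}_t$ and $\mathrm{sd}_t$ for expectation, covariance and standard deviation given $\mathcal D_t$. The posterior mean and standard deviation of $f$ are $\mu_t$ and $\sigma_t$. Put $\mu_t^{\max}=\max_x\mu_t(x)$ and $\xi_t=f-\mu_t$.

**Performance Measure:** The cumulative regret is $R_T=\sum_{t\le T}(f^*-f(x_t))$. The Bayesian cumulative regret is $\mathrm{BCR}_T=\mathbb ER_T$.

**GP-based EI algorithm:** Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$. Define
$$\mathrm{EI}(\mu,s,U)=\mathbb E(\mu+sZ-U)_+,\qquad M(\eta)=\phi(\eta)/\Phi(-\eta).$$
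Since $\mathrm{Var}(Z\mid Z>\eta)=1-M(M-\eta)$, we have
$$0<M'=M(M-\eta)<1. \tag{2}$$
Hence $\eta/M(\eta)$ increases from 0 to 1 on $[0,\infty)$. Let $\eta_D$ solve $2\eta/M(\eta)=D/(D+2)$, and set $M_D=M(\eta_D)$. By (2), $2/\pi\le M^2<2$ whenever $0\le2\eta\le M$.

**Asymptotic Notation:** The horizon $T$ tends to infinity with $k,d,\sigma$ fixed. Put
$$h=T^{-1/2},\qquad \Lambda=\exp((\log T)^{1/3}).$$
We write polylog for $(\log T)^{O(1)}$, $X\lesssim Y$ for $|X|\le T^{o(1)}Y$, and $\mathfrak o(Y)$ for a term that is $O(T^{-\varepsilon}Y)$ for some $\varepsilon>0$.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability smaller than every power of $1/T$. All variables that we average have moments bounded by powers of $T$. The exceptional events therefore contribute negligibly to expectations and, w.o.p., to conditional expectations.

## 3 Literature Review for Sharp Regret Analysis

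### 3.1 Regret Analysis for Smooth Priors

Scarlett (2018) proved an $\Omega(\sqrt T)$ lower bound in one dimension and nearly matched it by elimination. Iwazaki (2025) and Takeno and Iwazaki (2026) obtained $\tilde O(\sqrt T)$ bounds with high probability for GP-UCB and Thompson sampling.

The closest result is due to Zheng (2026). It bounds the BCR of GP-UCB by $O(\sqrt{T\log T}\log\log T)$, and that of a randomized variant by $O(\sqrt T\log\log T)$ for the SE kernel. These bounds need no initial design. They do not show whether the factor $\sqrt{\log T}$ is real, and they leave the dependence on the dimension unspecified.

### 3.2 Regret Analysis for GP-EI

Building on the sampled reference value of Takeno et al. (2024), Takeno et al. (2025) proved $\mathrm{BCR}_T=O(\sqrt{T\gamma_T\log T})$ for GP-EIMS, where $\gamma_T$ is the maximum information gain. Their key lemma is used in our Lemma 4.1. For unscaled EI with the SE kernel, Wang et al. (2025) give an $\tilde O(T^{3/4})$ bound. Ryzhov (2016) found the exact sampling rates of EI on finitely many independent arms. We know of no earlier matching bounds for these AFs in the noisy Bayesian setting on a continuous domain.

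### 3.3 Other Related Works

Near a quadratic optimum, information about its location must be paid for in regret. This idea underlies the lower bounds of Shamir (2013) and Keskin and Zeevi (2014), and the exploration schedules of Colin et al. (2022). Lemma 4.5 refines it by showing that the movement of the estimated optimum supplies little information in high dimension.

We borrow several other ideas. Lemma 4.2 bounds information on small cells, as in Janz et al. (2020), Iwazaki (2025) and Zheng (2026), but counts near-critical cells in place of near-optimal ones. De Ath et al. (2021) observed that EI selects from the Pareto front of mean and variance. Lemma 4.4(a) is an approximate form of the optimality condition for trust-region problems (Moré and Sorensen, 1983). Lemma A.2 quantifies the fact that generic linear perturbations produce quadratic growth (Bolte et al., 2011).

## 4 Regret Formula

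### 4.1 Algorithms

Fix $\zeta\in(0,1/2)$. The first $n_0=\lceil T^\zeta\rceil$ queries form a deterministic design with fill distance $O(n_0^{-1/d})$, such as a grid. Their regret is included in $R_T$. For $t\ge n_0$, the query $x_{t+1}$ is any measurably chosen maximizer of one of the following AFs.

- **GP-UCB:** $\mu_t+\beta_t^{1/2}\sigma_t$.
- **GP-EI-$\mu^{\max}$:** $\mathrm{EI}(\mu_t,\nu_t^{1/2}\sigma_t,\mu_t^{\max})$. The case $\nu_t=1$ is unscaled EI.
- **GP-EIMS:** $\mathrm{EI}(\mu_t,\sigma_t,g_t^*)$, where $g_t^*$ is the maximum of a fresh posterior sample $g_t$.

To treat the first two together, we also write $\nu_t$ for $\beta_t$. We assume that $\nu_t\ge1$, and that $\nu_t$ is either constant or asymptotic to a multiple of a positive power of $\log t$. A schedule is *conservative* if $\nu_t\ge(2d+4)\log t$ for large $t$. The theoretical schedules of Srinivas et al. (2010) and Takeno et al. (2025) are asymptotic to $(4d+4)\log t$, so they are conservative.

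The *effective parameter* is
$$
\beta=\beta_T\ \text{ for GP-UCB},\qquad \beta=M_D^2\nu_T\ \text{ for GP-EI-}\mu^{\max},\qquad \beta=D+2\ \text{ for GP-EIMS}.
$$

### 4.2 Regret Analysis

Let $S_t=\sigma_t(x_{t+1})$, and let $\chi_t=\mu_t^{\max}-\mu_t(x_{t+1})$ be the posterior mean given up for exploration. Lemmas 4.1–4.5 are proved in Appendix B.

**Lemma 4.1.** *For each algorithm, $x_{t+1}$ maximizes $\mu_t+c_t\sigma_t$ for some $c_t>0$, and $c_t\le\mathrm{polylog}$ w.o.p. For EI with reference value $U$ and variance scale $\nu$,*
$$c_t=\sqrt\nu\,M(\eta_t),\qquad \eta_t=\frac{U-\mu_t(x_{t+1})}{\sqrt\nu\,S_t}.$$

For GP-EIMS, let $\bar S_t$ be the value of $\sigma_t$ at a maximizer of $\mathrm{EI}(\mu_t,\sigma_t,\mu_t^{\max})$. For the other algorithms, let $\bar S_t=S_t$.

**Lemma 4.2.** *For each algorithm, $\mathbb E\sum_{t=n_0}^{T-1}(S_t^2+\bar S_t^2)\le\mathrm{polylog}$. For GP-EIMS and for conservative schedules, also $\mathbb ER_T^2\le T\,\mathrm{polylog}$.*

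#### 4.2.1 Reduction to a Quadratic Model

Suppose that at some time $n$ the posterior mean has a unique maximizer $z$. Let $I=\{i:0<z_i<1\}$ and $D=|I|$, and suppose that $H=-\nabla_I^2\mu_n(z)$ is positive definite. Parametrize the face of $z$ by $x(w)=z+H^{-1/2}w$ for $w\in\mathbb R^I$, and set
$$
b=H^{-1/2}\nabla_If(z),\qquad Q(w)=f(z)+b\cdot w-\tfrac12|w|^2,\qquad \mathrm{Rem}(w)=f(x(w))-Q(w).
$$
The maximizer of $Q$ is the Gaussian vector $b$. Write
$$m_t=\mathbb E_tb,\qquad V_t=\mathrm{Cov}_t(b),\qquad \rho_t=\tfrac12\operatorname{tr}V_t,\qquad \lambda_t=\lambda_{\max}(V_t).$$

**Lemma 4.3.** *There are a deterministic $n\asymp T\exp(-(\log T)^{2/3})$ and a $\mathcal D_n$-measurable event $\mathcal E_T$, with $\Pr(\mathcal E_T^c)=O(\Lambda^{-1/3})$, on which these objects are defined and the following hold.*

*(i) We have $\Lambda^{-1}\preceq H\preceq\Lambda$ and*
$$\sigma_n(z)+\rho_n\le\Lambda^{O(1)}/\sqrt n,\qquad \mathbb E_nR_n+\sum_{s\le n}|x_s-z|^2\le\Lambda^{O(1)}\sqrt n.$$

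*Given $\mathcal D_n$, uniformly on $\mathcal E_T$, w.o.p. for all $n\le t\le T$:*

*(ii) For $|w|\lesssim\sqrt h$, the posterior mean and standard deviation of $\mathrm{Rem}(w)$ are $\mathfrak o(h)$, and those of its gradient are $\mathfrak o(\sqrt h)$.*

*(iii) The points $x^*$, $x_{t+1}$ and $\arg\max\mu_t$ have the form $x(w)$ with $|w|\lesssim\sqrt h$. Moreover $d^*=D$ and $|m_t|^2\le\Lambda^{O(1)}/\sqrt n$.*

In the rest of this subsection we condition on $\mathcal D_n$ in $\mathcal E_T$, with $D\ge1$. Write $x_{t+1}=x(m_t+u_t)$. Lemma 4.3 gives
$$
\chi_t=\tfrac12|u_t|^2+\mathfrak o(h),\qquad 
f^*-\mu_t^{\max}=Q(m_t)-\mathbb E_tQ(m_t)+\tfrac12|b-m_t|^2+\mathfrak o(h).
\tag{3}
$$
The expected regret of a round is therefore $\rho_t+\mathbb E_t\chi_t+\mathfrak o(h)$. Define
$$\kappa_t=S_t/c_t,\qquad s_t=\mathrm{sd}_tQ(m_t),\qquad q_t=\mathrm{Cov}_t(Q(m_t),f(x))\big|_{x=x_{t+1}}.$$
A hat on $S,\chi,\rho,\lambda,\kappa$ or $s$ denotes multiplication by $\sqrt t/\sigma$. Also put
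$$\hat q_t=tq_t/\sigma^2,\qquad \hat\Delta_t=t^{3/2}(\rho_t-\rho_{t+1})/\sigma.$$

The key lemma says that a maximizer of $\mu_t+c_t\sigma_t$ learns at least as much, for its cost $\chi_t$, as a step in the most uncertain direction.

**Lemma 4.4.** *W.o.p., for $n\le t<T$, we have $\hat S,\hat\chi,\hat\rho,\hat\lambda,\hat s,\hat q,\hat\Delta\lesssim1$ and $\hat\kappa\gtrsim1$. Up to additive errors $\mathfrak o(1)$:*

*(a) $\hat\kappa\ge\hat\lambda\ge2\hat\rho/D$.*

*(b) $c_t\hat S=\hat q/\hat\kappa+2\hat\chi$.*

*(c) $\hat q\ge\hat s^2\ge1$.*

*(d) $\hat\Delta\ge y^2\hat\chi$ whenever $0\le y\le\hat\kappa$ and $y\lesssim1$. If $\hat\kappa\lesssim1$, then $\hat\Delta=\hat\kappa^2\hat\chi$.*

The next lemma is a converse. It limits what can be learned for a given total cost.

**Lemma 4.5.** *W.o.p., $\hat\rho_t\gtrsim1$ for $n\le t\le T$. For $K\le D$ and deterministic $n=t_0<\dots<t_K=N\le T$,*
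$$
\mathbb E_n\frac{\sigma^2(D-K+1)^2}{4\rho_N}\le\sum_{j=1}^K\sum_{t=t_{j-1}}^{t_j-1}\mathbb E_n[\chi_t+\rho_t-\rho_{t_j}]+O(\sqrt T/\Lambda).
$$

#### 4.2.2 Matching Upper and Lower Bounds

**Theorem 4.6.** *There is an absolute constant $C$ with the following property. Suppose Assumption 2.1 holds, and run any algorithm of Section 4.1. Then $\Pr(\mathcal E_T)\to1$, and for every $D\ge1$ with $\Pr(d^*=D)>0$,*
$$
\frac{1-o(1)}{1+C\beta^{-1/2}}\ \le\ \frac{\mathbb E[R_T\mid\mathcal E_T,\ d^*=D]}{\sigma\sqrt T\,\Psi(D,\beta)}\ \le\ 1+C\beta^{-1/2}+o(1).
$$
*Moreover, $\mathbb E[R_T;\ \mathcal E_T,\ d^*=0]=o(\sqrt T)$.*

The proof is in Appendix C. To see where the formula comes from, suppose that (a) and (c) hold with equality and that $\hat\rho$ is constant in time. Then $\hat\Delta=\hat\rho/2$, so $2\hat\kappa\hat\chi=D/2$ and $\hat S^2=1+D/2$. With $c_t=\sqrt\beta$, the values of $\hat\kappa$, $\hat\rho$ and $\hat\chi$ are
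$$
\theta=\sqrt{\frac{D+2}{2\beta}},\qquad \rho_\star=\frac{D\theta}2,\qquad \chi_\star=\frac D{4\theta},
\tag{4}
$$
and $2(\rho_\star+\chi_\star)=\Psi(D,\beta)$. For GP-EIMS, the reference value exceeds $\mu_t^{\max}$ by about $\rho_t$, which forces $\hat\chi\approx\hat\rho$. This balance is the equation $\beta=D+2$. Appendix C bounds the deviation from this equilibrium uniformly in $D$.

**Corollary 4.7.** *Under the assumptions of Theorem 4.6, with an absolute constant $C$:*

*(i) For conservative schedules,*
$$
\frac{\mathrm{BCR}_T}{\sigma\sqrt{\beta_TT}}\to\mathbb E\frac{d^*}{\sqrt{2d^*+4}}\quad\text{(GP-UCB)},\qquad
\frac{\mathrm{BCR}_T}{\sigma\sqrt{\nu_TT}}\to\mathbb E\frac{M_{d^*}d^*}{\sqrt{2d^*+4}}\quad\text{(GP-EI-}\mu^{\max}).
$$

*(ii) For unscaled EI, $\liminf_T\mathrm{BCR}_T/(\sigma\sqrt T)\ge C^{-1}\mathbb E[(d^*)^{3/2}]$.*

*(iii) For GP-EIMS, $\limsup_T\bigl|\mathrm{BCR}_T/(\sigma\sqrt T)-\sqrt2\,\mathbb Ed^*\bigr|\le C\,\mathbb E\sqrt{d^*}$.*

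By Jensen's inequality, the BCR of unscaled EI exceeds that of GP-EIMS by a factor of order at least $\sqrt{\mathbb Ed^*}$. For SE and Matérn kernels, $\mathbb Ed^*\to d$ as the length scale $\ell$ tends to 0. Indeed, by Slepian's inequality the maximum is at least $(1-o(1))\sqrt{2d\log(1/\ell)}$ in probability. By Gaussian concentration and a union bound, the maximum on the boundary is at most $\sqrt{2(d-1)\log(1/\ell)}+O_P(1)$.

For large $D$, no admissible tuning of GP-UCB or GP-EI-$\mu^{\max}$ improves on the conditional regret of GP-EIMS by more than a factor $1+O(D^{-1/2})$. For $\beta\ge D/16$ this follows from $\Psi\ge\sqrt2D$. For smaller $\beta$, the lower bound of Theorem 4.6 is at least $D^{3/2}/(\sqrt2(\sqrt\beta+C))\ge\sqrt2D$.

#### 4.2.3 Lower Bound without an Initial Design

**Theorem 4.8.** *Suppose Assumption 2.1 holds. Run GP-UCB or GP-EI-$\mu^{\max}$ with a conservative schedule from the first round. Then*
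$$\mathrm{BCR}_T=\Omega(\sqrt{\nu_TT})=\Omega(\sqrt{T\log T}).$$

The proof is in Appendix D. In particular, the bound of Zheng (2026) for GP-UCB is tight up to its factor $\log\log T$.

## 5 Conclusion

For smooth priors, the regret of GP-UCB and the EI variants studied here follows the formula (1). Its first term is the cost of exploration, and its second is the cost of not knowing where the maximizer is. The first term dominates under the theoretical parameters, and the second dominates for unscaled EI in high dimension. A sampled maximum balances them.

**Limitation and Future Work:** Theorem 4.6 uses the initial design to learn the curvature of $f$, and we have not proved the formula without it. For schedules that are not conservative, the upper bound holds on $\mathcal E_T$ only, so it does not bound the BCR. For bounded $\beta$ and $D$, the regret is determined up to an absolute factor, not exactly. Finally, the limit $T\to\infty$ is taken with the dimension fixed, and our error terms decay slowly. We make no claim about small budgets and report no experiments.

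## Appendix A. Auxiliary Lemmas

Except in Appendix C, constants $C$ may depend on $k,d,\sigma,\zeta$ and the schedule.

### A.1 Standard Facts

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. It contains every function with a bounded, compactly supported Fourier transform. Truncating Fourier transforms shows that $\mathcal H$ approximates every smooth function in $C^1(\mathcal X)$.

The space of the posterior kernel has squared norm $\|\varphi\|_t^2=\|\varphi\|_{\mathcal H}^2+\sigma^{-2}\sum_{s\le t}\varphi(x_s)^2$. If $\mathcal L$ is a finite combination of values and derivatives, the Cauchy–Schwarz inequality gives
$$|\mathcal L\varphi|\le\mathrm{sd}_t(\mathcal Lf)\,\|\varphi\|_t. \tag{5}$$
Taking $\varphi=k(\cdot,x)$ yields $\sigma_t^2(x)\ge\sigma^2/(\sigma^2+t)$.

For each $z$ and $\gamma\in\mathbb R^d$, some combination $\varphi_{z,\gamma}$ of the functions $\partial k(\cdot,z)/\partial z_i$ has value 0 and gradient $\gamma$ at $z$. It satisfies
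$$\|\varphi_{z,\gamma}\|_t^2\le C|\gamma|^2\Bigl(1+\sum_{s\le t}|x_s-z|^2\Bigr). \tag{6}$$

Let $\mathcal T$ be a set of rounds $t\ge s$. Let $\Sigma$ be the time-$s$ posterior kernel matrix of the points $x_{t+1}$, $t\in\mathcal T$. Dropping observations increases variances, so the log-determinant identity (Srinivas et al., 2010, Lemmas 5.3–5.4) gives $\sum_{\mathcal T}S_t^2\le C\log\det(\mathrm{Id}+\sigma^{-2}\Sigma)$. Split $f$ into a Taylor polynomial of degree at most 2 and a remainder. Then $\Sigma\preceq2\Sigma_{\rm pol}+2\Sigma_{\rm rem}$, and $\Sigma_{\rm pol}$ has bounded rank. Therefore
$$\sum_{t\in\mathcal T}S_t^2\le C\log(2+\operatorname{tr}\Sigma_{\rm pol})+C\operatorname{tr}\Sigma_{\rm rem}. \tag{7}$$

**Lemma A.1.** *For $t\ge n_0$, $\mathbb E_t\|\xi_t\|_{C^2}^2=\mathfrak o(1)$ uniformly over histories, and $\|\xi_t\|_{C^2}=\mathfrak o(1)$ w.o.p. For all $t\le T$, w.o.p., the $C^{2,\alpha}$ norms of $f,\xi_t,\mu_t,g_t$ are at most polylog, and $g_t^*\le\max_x\{\mu_t(x)+2(\log T)\sigma_t(x)\}$.*

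*Proof.* For each design, the prior is the law of the centered posterior process plus an independent centered GP. Jensen's inequality gives $\mathbb E_t\|\xi_t\|^2_{C^{2,\alpha}}\le\mathbb E\|f\|^2_{C^{2,\alpha}}$.

Every cube in $\mathcal X$ of side $n_0^{-1/(2d)}$ contains $\Omega(\sqrt{n_0})$ design points. Averaging their observations shows that $\max_x\sigma_t(x)=\mathfrak o(1)$ for $t\ge n_0$. A grid of mesh $\varepsilon$ gives
$$\mathbb E_t\|\xi_t\|_\infty^2\le C\varepsilon^{-d}\max_x\sigma_t^2(x)+C\varepsilon^2,$$
which is $\mathfrak o(1)$ for a suitable $\varepsilon$. The first claim now follows from the interpolation inequality $\|g\|_{C^2}\le C(\varepsilon^{-2}\|g\|_\infty+\varepsilon^\alpha\|g\|_{C^{2,\alpha}})$.

The w.o.p. bounds on norms follow from Gaussian concentration. For $g_t^*$, use a union bound on a grid of mesh $1/T$, together with $\sigma_t\ge h/C$. ∎

### A.2 Regularity of the Maximum

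Call $g$ *$L$-regular at $z$* if $\|g\|_{C^{2,\alpha}}\le L$ and:

- (R1) $g(z)-g(x)\ge|x-z|^2/L$ for all $x\in\mathcal X$.
- (R2) For each $i$, either $\mathrm{dist}(z_i,\{0,1\})\ge1/L$ or $|\partial_ig(z)|\ge1/L$.

With $I=\{i:0<z_i<1\}$, the first alternative in (R2) holds for $i\in I$, and the second for $i\notin I$. Also $-\nabla_I^2g(z)\succeq2/L$.

**Lemma A.2.** *$\Pr(f\text{ is not }L\text{-regular})\le CL^{-1/2}$.*

*Proof.* The norm bound follows from Markov's inequality.

For (R1), choose $\psi\in\mathcal H^d$ close to the identity in $C^1$, so that $|\psi(x)-\psi(x')|\ge|x-x'|/2$. Fix $j$ and write $f=Z_j\psi_j+f^\perp$, where $Z_j$ is a nondegenerate Gaussian independent of $f^\perp$. Given $f^\perp$, the function $P(s)=\max_x(s\psi_j+f^\perp)$ is convex, and the measure $P''$ has mass at most $2\|\psi_j\|_\infty$.

By the Hardy–Littlewood maximal inequality, with probability at least $1-C/A$ we have $P''([Z_j-r,Z_j+r])\le Ar$ for all $r>0$. On that event, for all real $r$,
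$$f(x)+r\psi_j(x)\le P(Z_j+r)\le f^*+r\psi_j(x^*)+Ar^2/2.$$
Optimizing over $r$ gives $f^*-f(x)\ge(\psi_j(x)-\psi_j(x^*))^2/(2A)$. Average over $j$ and take $A=L/(8d)$. Thus (R1) fails with probability $O(1/L)$.

For (R2), we may assume $\|f\|_{C^2}\le B:=L^{1/(2d)}$. Suppose (R2) fails at $j$, and let $J\ni j$ be the coordinates of $x^*$ within $1/L$ of $\{0,1\}$. Round these coordinates to $\{0,1\}$, and the others to a grid of mesh $1/L$. At the rounded point, $|\partial_if|\le CB/L$ for all $i\in J^c\cup\{j\}$. There are $O(L^{d-|J|})$ possible points, and each has this property with probability $O((B/L)^{d-|J|+1})$. The total is $O(B^d/L)=O(L^{-1/2})$. ∎

**Lemma A.3.** *Let $g$ be $L$-regular at $z$, with $2\le L\lesssim1$. Let $\pi$ have Lipschitz constant $\mathfrak o(1)$, and let $z'$ maximize $g+\pi$. For large $T$:*

*(i) $z'$ lies in the same open face as $z$.*

*(ii) If $\pi(z+v)-\pi(z)\le B|v|+\mathfrak o(1)|v|^2$ on that face, then $|z'-z|\le2LB$ and $(g+\pi)(z')-(g+\pi)(z)\le LB^2$.*

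*(iii) If $\|\pi\|_{C^2}=\mathfrak o(1)$, then $g+\pi$ satisfies (R1) and (R2) at $z'$ with constant $2L$.*

*Proof.* By (R1), $|z'-z|=\mathfrak o(1)$, so the coordinates in $I$ stay interior. Near $z$, each derivative $\partial_ig$ with $i\notin I$ points outward and has modulus at least $1/(2L)$. This exceeds the Lipschitz constant of $\pi$, so $z'_i=z_i$. This proves (i).

For (ii), note that $(g+\pi)(z+v)-(g+\pi)(z)\le B|v|-|v|^2/(2L)$ on the face.

For (iii), (R2) follows as in (i). If $|v|\le L^{-C'}$ with $C'$ large, Taylor's formula and the Hölder bound on $\nabla^2g$ give
$$(g+\pi)(z')-(g+\pi)(z'+v)\ge\frac{|v_{I^c}|}{2L}+\frac{3|v_I|^2}{4L}-CL|v||v_{I^c}|\ge\frac{|v|^2}{2L}.$$
For larger $v$, the left side is at least $|z'+v-z|^2/L-\mathfrak o(1)\ge|v|^2/(2L)$. ∎

## Appendix B. Proofs of Lemmas 4.1–4.5

### B.1 Proof of Lemma 4.1

The function $\mathrm{EI}(\mu,s,U)$ is convex in $(\mu,s)$. Its gradient is $(\Phi(-\eta),\phi(\eta))$, where $\eta=(U-\mu)/s$. The tangent inequality at the maximizer gives, for every $x$,
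$$0\ge\Phi(-\eta_t)\bigl(\mu_t(x)-\mu_t(x_{t+1})\bigr)+\phi(\eta_t)\sqrt\nu\,\bigl(\sigma_t(x)-S_t\bigr).$$
This is the first claim.

Lemma 4.2 of Takeno et al. (2025) states that, for $\nu=1$ and $U\le\max_x(\mu_t+B\sigma_t)$,
$$\eta_t\le\bigl(\log(1+t/\sigma^2)+B^2+\sqrt{2\pi}B\bigr)^{1/2}.$$
Its proof uses only $\sigma^2/(\sigma^2+t)\le\sigma_t^2\le1$, so it also applies to the mean function $\mu_t/\sqrt\nu$. By Lemma A.1 we may take $B=2\log T$. Finally, (2) gives $M(\eta)\le\eta_++1$. ∎

### B.2 Proof of Lemma 4.2

We first treat rounds with $c_t\ge1/2$. These include every round of GP-UCB and GP-EI-$\mu^{\max}$.

*Queries are nearly critical.* Put $\delta=\sqrt{S_t}$. Let $x_\pm$ be the points obtained by moving coordinate $i$ of $x_{t+1}$ by $\pm\delta$, and suppose both lie in $\mathcal X$. Lemmas 4.1 and A.1 give
$$\pm\delta\,\partial_i\mu_t(x_{t+1})+c_t\sigma_t(x_\pm)\le\mathrm{polylog}\cdot\delta^2.$$
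Hence $|\partial_i\mu_t(x_{t+1})|\le\mathrm{polylog}\cdot\delta$ and $\sigma_t(x_+)+\sigma_t(x_-)\le\mathrm{polylog}\cdot\delta^2$. A difference quotient then bounds the posterior standard deviation of $\partial_if$ at $x_{t+1}$ by $\mathrm{polylog}\cdot\delta$. So, w.o.p., for each $i$ either coordinate $i$ is within $\delta$ of $\{0,1\}$, or $|\partial_if(x_{t+1})|\le\mathrm{polylog}\cdot\delta$.

*Counting cells.* Now fix a dyadic $\delta$ and consider the rounds with $\delta/2<\sqrt{S_t}\le\delta$. There are $O(\log T)$ such levels. Partition $\mathcal X$ into cubes of side $\varepsilon_0\delta$, where $\varepsilon_0$ is a small dyadic constant.

The center of any cube that is used satisfies the same alternatives, with larger constants. For $J\subset\{1,\dots,d\}$, there are $O(\delta^{-(d-|J|)})$ centers near the boundary in the coordinates $J$. Each has small derivatives in all other coordinates with probability at most $(\mathrm{polylog}\cdot\delta)^{d-|J|}$. The expected number of cubes used is therefore polylog.

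Within one cube, the remainder of the affine approximation has variance at most $C\varepsilon_0^4S_t^2$. For small $\varepsilon_0$, inequality (7) gives $\sum S_t^2\le C\log T+\frac12\sum S_t^2$ over the rounds in that cube. Consequently
$$\mathbb E\sum_tS_t^2\,\mathbf 1\{c_t\ge1/2\}\le\mathrm{polylog}.$$

*The other rounds of GP-EIMS.* Let $x$ and $x'$ maximize EI at reference values $U<U'$. We claim that $\sigma_t(x)\le\sigma_t(x')$. Suppose not, and consider the EI of $x$ minus that of $x'$ as a function of the reference value $u$. Its derivative is $\Pr_t(f(x')>u)-\Pr_t(f(x)>u)$. So the difference first increases strictly and then decreases strictly to 0. It is nonnegative at $U$, hence positive at $U'$, which is a contradiction.

The event $\{g_t^*>\mu_t^{\max}\}$ has conditional probability at least $1/2$ and implies $c_t\ge1/2$. By the claim, $\mathbb E_tS_t^2+\bar S_t^2\le4\,\mathbb E_t[S_t^2;\,c_t\ge1/2]$. This proves the first assertion.

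*Second moment.* Since $\chi_t\le c_tS_t$,
$$f^*-f(x_{t+1})\le(f^*-\mu_t^{\max})_++c_tS_t+|\xi_t(x_{t+1})|.$$
For GP-EIMS, the first term has the conditional law of $(g_t^*-\mu_t^{\max})_+$, which is at most $c_tS_t$ because $\eta_t\le c_t$.

For conservative schedules, $c_t\ge B_t:=\sqrt{(d+2)\log t}$. The first term is then at most $c_tS_t+(f^*-\max_x(\mu_t+B_t\sigma_t))_+$. Using a grid of mesh $t^{-1/2}$, the last quantity has second moment at most $C/t+Ct^{d/2}e^{-B_t^2/2}=O(1/t)$.

In both cases $\sum_{t=n_0}^{T-1}\mathbb E(f^*-f(x_{t+1}))^2\le\mathrm{polylog}$. Conclude with the Cauchy–Schwarz inequality and $\mathbb ER_{n_0}^2=O(T^{2\zeta})$. ∎

### B.3 Proof of Lemma 4.3

Let $n_1=\lceil T\exp(-(\log T)^{2/3})\rceil$. By Lemma 4.2, some $n\in[n_1,2n_1]$ has $\mathbb E\bar S_n^2\le\mathrm{polylog}/n$. Let $\mathcal E'$ be the event that
$$\mu_n\text{ is }\Lambda\text{-regular},\qquad \bar S_n\le\Lambda/\sqrt n,\qquad \sum_{n_0\le t<n}(S_t+\bar S_t)\le\Lambda\sqrt n.$$
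By Lemmas A.1 and A.3(iii), the first condition holds w.o.p. when $f$ is $(\Lambda/2)$-regular. Lemma A.2 and Markov's inequality give $\Pr(\mathcal E'^c)=O(\Lambda^{-1/3})$.

*Part (i).* On $\mathcal E'$, w.o.p., $f$ and all $\mu_t$ with $t\ge n_0$ are $2\Lambda$-regular with the same face. Let $z_t$ maximize $\mu_t$. The value $\bar S_t$ is attained at a maximizer of $\mu_t+c\sigma_t$ with $c\ge1/2$, so
$$\sigma_t(x)\le\bar S_t+2(\mu_t^{\max}-\mu_t(x))\quad\text{for all }x.$$
Thus $\sigma_t(z_t)\le\bar S_t$. A difference quotient with step $\sqrt{\bar S_t}/(2\Lambda)$ gives $\mathrm{sd}_t\,\partial_if(z_t)\le C\Lambda\sqrt{\bar S_t}$ for $i\in I$. At $t=n$ these bounds hold surely on $\mathcal E'$, and they give the bound on $\sigma_n(z)+\rho_n$.

Lemma A.3(ii), with $g=\mu_t$ and $\pi=\xi_t$, gives $f^*-f(z_t)\le\Lambda^{O(1)}\bar S_t$ w.o.p. Hence
$$f^*-f(x_{t+1})=f^*-f(z_t)+\xi_t(z_t)+\chi_t-\xi_t(x_{t+1})\le\Lambda^{O(1)}(S_t+\bar S_t).$$
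Summing gives $R_n\le\Lambda^{O(1)}\sqrt n$. By (R1) for $f$, also $\sum_{s\le n}|x_s-z|^2\le\Lambda^{O(1)}\sqrt n$. Markov's inequality transfers the bound on $R_n$ to $\mathbb E_nR_n$. We let $\mathcal E_T$ be $\mathcal E'$ with the negligible $\mathcal D_n$-measurable set removed on which (i) fails.

*Part (ii).* The function $\mathrm{Rem}$ and its gradient vanish at 0. Its Hessian is
$$H^{-1/2}\bigl(\nabla_I^2f(x(w))-\nabla_I^2\mu_n(z)\bigr)H^{-1/2}.$$
The posterior mean of this matrix is $\lesssim|w|^\alpha+\|\mu_t-\mu_n\|_{C^2}=\mathfrak o(1)$. Its standard deviation is $\mathfrak o(1)$ by Lemma A.1. Now integrate.

*Part (iii).* Since $m_n=0$ and $V_t\preceq V_n$, w.o.p. both $|b|^2$ and $|b-m_t|^2$ are at most $\mathrm{polylog}\cdot\rho_n$. This bounds $|m_t|$.

Apply Lemma A.3(i)–(ii) with $g=\mu_n$ and $\pi$ equal to $\xi_n$, $\mu_t-\mu_n$, or $\mu_t-\mu_n+c_t\sigma_t$. In each case $B\lesssim\sqrt h$. For the last case, Lemma A.1 and the triangle inequality in $L^2$ show that $\sigma_t$ has Lipschitz constant $\mathfrak o(1)$ and that, on the face,
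$$\sigma_t(z+v)\le\sigma_t(z)+\mathrm{sd}_t(v\cdot\nabla f(z))+\mathfrak o(1)|v|^2.$$
This completes the proof. ∎

### B.4 Proof of Lemma 4.4

We drop the index $t$ and take covariances with $x_{t+1}$ held fixed. Lemma 4.3 gives $S,\chi,\rho,\lambda,s\lesssim h$ and $q\lesssim h^2$. Since $S\gtrsim h$ and $c\lesssim1$, we have $\kappa\gtrsim h$. Put $p=\mathrm{Cov}_t(b,f(x_{t+1}))$, so that $|p|\lesssim h^{3/2}$.

Let $\tilde u$ be minus the $w$-gradient of $\mu_t$ at $x_{t+1}$. Then $\tilde u=u+\mathfrak o(\sqrt h)$ and $|\tilde u|^2=2\chi+\mathfrak o(h)$. The query is an interior maximizer of $\mu_t+c\sigma_t$ on its face, and $\sigma_t\nabla\sigma_t=\mathrm{Cov}_t(\nabla f,f)$. The first-order condition therefore gives
$$p=\kappa\tilde u+\mathfrak o(h^{3/2}),\qquad p\cdot u=\kappa|\tilde u|^2+\mathfrak o(h^2). \tag{8}$$

*(a)* The inequality $\lambda\ge2\rho/D$ is immediate. Suppose that $\kappa<\lambda$. Then $\kappa\lesssim h$ and $c\gtrsim1$. Let $e$ be a top unit eigenvector of $V$ with $e\cdot u\le0$. Let $u'=u+ye$ with $0<y\lesssim\sqrt h$. Optimality of the query gives
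$$\mathrm{sd}_tQ(m+u')\le S+\frac{y(y+2e\cdot u)}{2c}+\mathfrak o(h).$$
By (8), the square of the left side is $S^2+2\kappa y\,e\cdot u+\lambda y^2+\mathfrak o(h^2)$. Squaring and cancelling yields
$$(\lambda-\kappa)y^2\le\frac{y^2(y+2e\cdot u)^2}{4c^2}+\mathfrak o(h^2).$$
Take $y=-2e\cdot u+T^{-\varepsilon}\sqrt h$ with $\varepsilon>0$ small enough. Dividing by $y^2$ gives $\lambda-\kappa\le\mathfrak o(h)$.

*(b)* We have $S^2=q+p\cdot u+\mathfrak o(h^2)$. Use (8) and divide by $\kappa$.

*(c)* Both $q-s^2$ and $p\cdot u-u^\top Vu$ equal $\mathrm{Cov}_t(Q(m),b\cdot u)+\mathfrak o(h^2)$. By (8) and (a),
$$q-s^2\ge(\kappa-\lambda)|\tilde u|^2-\mathfrak o(h^2)\ge-\mathfrak o(h^2).$$
Also $s=\sigma_t(x(m))+\mathfrak o(h)$ and $\sigma_t^2\ge\sigma^2/(\sigma^2+t)$.

*(d)* The Gaussian update and (8) give
$$\rho_t-\rho_{t+1}=\frac{|p|^2}{2(\sigma^2+S^2)}=\frac{\kappa^2|\tilde u|^2}{2\sigma^2}+\mathfrak o(h^3).$$
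This proves (d) and the bound $\hat\Delta\lesssim1$. ∎

### B.5 Proof of Lemma 4.5

Write $w_t=m_t+u_t$. For a unit vector $e\in\mathbb R^I$, set
$$\varphi=\varphi_{z,H^{1/2}e}-(e\cdot m_N)\,k(\cdot,z).$$
By (6) and Lemma 4.3, $\|\varphi\|_n^2\le\Lambda^{O(1)}\sqrt n\le\sqrt T/\Lambda$.

The affine Taylor polynomial of $\varphi(x(w))$ at $w=0$ is $e\cdot(w-m_N)$. Apply (5) at time $n$ to the Taylor remainder, and use Lemma 4.3(ii). This gives
$$\varphi(x_{t+1})=e\cdot(w_t-m_N)+\mathfrak o(\sqrt h).$$
Next apply (5) at time $N$ to the functional $e\cdot b$, which takes the value 1 on $\varphi$:
$$\frac{\sigma^2}{e^\top V_Ne}\le\sum_{t=n}^{N-1}\bigl(e\cdot(w_t-m_N)\bigr)^2+O(\sqrt T/\Lambda).$$
This holds for all $e$ simultaneously. The right side is $\lesssim\sqrt T$, which proves $\rho_N\gtrsim h$.

Choose $D-K+1$ orthonormal vectors orthogonal to $m_{t_j}-m_N$ for $1\le j<K$. For these vectors we may replace $m_N$ by $m_{t_j}$ in block $j$. Summing over the vectors and using the inequality between the arithmetic and harmonic means,
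$$\frac{\sigma^2(D-K+1)^2}{2\rho_N}\le\sum_{j=1}^K\sum_{t=t_{j-1}}^{t_j-1}|w_t-m_{t_j}|^2+O(\sqrt T/\Lambda).$$
Finally, $\mathbb E[m_{t_j}\mid\mathcal D_t,x_{t+1}]=m_t$ and $\frac12\mathbb E_n|m_{t_j}-m_t|^2=\mathbb E_n[\rho_t-\rho_{t_j}]$. Together with (3), these give
$$\tfrac12\mathbb E_n|w_t-m_{t_j}|^2=\mathbb E_n[\chi_t+\rho_t-\rho_{t_j}]+\mathfrak o(h),$$
and the lemma follows. ∎

## Appendix C. Proofs for Section 4.2.2

### C.1 Proof of Theorem 4.6

Condition on $\mathcal D_n$ in $\mathcal E_T$, and write $\mathbb E$ for $\mathbb E_n$. The first $n$ rounds cost $o(\sqrt T)$. If $D=0$, all later queries equal $x^*$ w.o.p., so assume $D\ge1$.

In this proof, **every constant $C$ is absolute**. We omit additive errors $O(\Lambda^{-\varepsilon})$, which are negligible against every power of $\beta$. With the notation of (4), put
$$\delta=\beta^{-1/2}\le\sqrt2,\qquad r_t=\hat\rho_t/\rho_\star.$$

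Fix $\varepsilon_1>0$. All bounds below hold uniformly for $N\in[\varepsilon_1T,T]$. Define
$$\langle X\rangle=\langle X\rangle_N=\frac1{2\sqrt N}\sum_{t=n}^{N-1}\frac{\mathbb EX_t}{\sqrt t}.$$
This is an average of total mass $1-O(1/\Lambda)$. By (3), the regret after time $n$ is $2\sigma\sqrt T\,\langle\hat\rho+\hat\chi\rangle_T$.

**Step 1: two drift inequalities.** Suppose that $X_t,Y_t\lesssim1$, that $X_n\le\Lambda^{O(1)}$, and that $t(\mathbb E_tX_{t+1}-X_t)\le Y_t$. Telescoping $\sqrt t\,X_t$ gives
$$\tfrac12\mathbb EX_N\le\langle Y+X/2\rangle. \tag{9}$$
For $X=\hat\rho$ we can take $Y=\hat\rho/2-\mathbb E_t\hat\Delta$. Hence
$$\langle\hat\Delta\rangle\le\langle\hat\rho\rangle. \tag{10}$$

Next let $F=\max_wQ(w)=Q(m_t)+\frac12|b-m_t|^2$, and let $\hat v_t=t\,\mathrm{Var}_t(F)/\sigma^2$. Odd centered Gaussian moments vanish. So the posterior covariance of $F$ and $f(x_{t+1})$ is $q_t$, and $\mathrm{Var}_tF=s_t^2+\frac12\operatorname{tr}V_t^2$. Lemma 4.4(c) gives
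$$1\le\hat v\le\hat q+\hat\lambda\hat\rho.$$

An observation reduces the expected posterior variance at least as much as linear regression does, that is, by $q_t^2/(\sigma^2+S_t^2)$. Thus (9) applies to $X=\hat v$ with $Y=\hat v-\mathbb E_t\hat q^2$. It gives $\frac12\le\langle\frac32\hat q+\frac32\hat\lambda\hat\rho-\hat q^2\rangle$. Since $\hat q^2-\frac32\hat q+\frac12\ge(\hat q-1)^2$ for $\hat q\ge1$,
$$\langle(\hat q-1)^2\rangle\le\tfrac32\langle\hat\lambda\hat\rho\rangle. \tag{11}$$

**Step 2: bounds up to constants.** Let $J=|\hat q-1|$ for GP-UCB and GP-EI-$\mu^{\max}$, and let $J=\hat q$ for GP-EIMS. We prove
$$\langle\hat\rho\rangle\le C\rho_\star,\qquad\langle\hat\chi\rangle\le C\chi_\star,\qquad\langle J^2\rangle\le CD^2\delta^2, \tag{12}$$
$$\mathbb E_t\hat\Delta/\hat\rho\ge r^2/2-C\,\mathbb E_tJ/D\quad\text{when }r\ge1. \tag{13}$$

*GP-UCB and GP-EI-$\mu^{\max}$.* Here $\hat\kappa\lesssim1$, so Lemma 4.4(b) reads $\hat S^2=\hat q+2\hat\kappa\hat\chi$. For EI we have $\hat\chi=\nu\eta M\hat\kappa$, and therefore $\hat q=\nu\hat\kappa^2M(M-2\eta)$. Since $\hat q\ge1$, this forces $M>2\eta$. Thus $c_t$ is within an absolute factor of $\sqrt\beta$ for both algorithms. Both satisfy
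$$2\hat\kappa\hat\chi=G(\nu\hat\kappa^2,\hat q),\qquad G(A,q)=A\,\Gamma(q/A). \tag{14}$$
For GP-UCB, $\Gamma(y)=(1-y)_+$. For EI, $\Gamma$ is defined on $[0,2/\pi]$ by $\Gamma(M(M-2\eta))=2\eta M$, and it vanishes beyond $2/\pi$. In that case (2) gives $(M-\eta)^2\le2/\pi$ and
$$\Gamma'=-\frac{1+\eta(M-\eta)}{1-(M-\eta)^2}\in(-6,0).$$

In both cases, $G$ is homogeneous of degree one. It is nondecreasing and 8-Lipschitz in $A$, and nonincreasing and 6-Lipschitz in $q$. The definition of $\beta$ gives
$$G(\nu\theta^2,1)=D/2,\qquad \nu\theta^2\le3D.$$

We write the rest of the proof for constant $\nu$. For a varying schedule, $\nu_t/\nu_T\to1$ uniformly on $[n,T]$. By monotonicity of $G$, we may use the smallest $\nu_t$ for lower bounds on $G$ and the largest for upper bounds. This changes $\theta$ by a factor $1+o(1)$ and adds $o(1)$ to the final relative errors.

By Lemma 4.4, $\hat\Delta=\hat S(\hat S^2-\hat q)/(2c_t)$, $\hat\lambda\le C\delta\hat S$ and $\hat\rho\le CD\delta\hat S$. Inequalities (10) and (11) become
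$$\langle\hat S^3\rangle\le CD\langle\hat S\rangle+\langle\hat SJ\rangle,\qquad\langle J^2\rangle\le CD\delta^2\langle\hat S^2\rangle.$$
With $a=\langle\hat S^3\rangle^{1/3}$, Hölder's inequality gives $a^3\le CDa+C\sqrt D\,a^2$. So $a\le C\sqrt D$. Together with $2\hat\chi\le c_t\hat S$, this proves (12).

For (13), use $\hat\kappa\ge2\hat\rho/D=\theta r$. When $r\ge1$,
$$\frac{D\hat\Delta}{\hat\rho}\ge G(\nu\hat\kappa^2,\hat q)\ge G(\nu\theta^2r^2,r^2)-6J=\frac{Dr^2}2-6J.$$

*GP-EIMS.* Here $\theta^2=1/2$ and $\rho_\star=\chi_\star=D/\sqrt8$. Put $\hat W=\sqrt t\,(g_t^*-\mu_t^{\max})/\sigma$. The variable $g_t^*$ has the conditional law of $f^*$, so (3) gives
$$\mathbb E_t\hat W=\hat\rho,\qquad \mathbb E_t\hat W_+\le\hat\rho+\hat s.$$
We have $\eta_t\hat S=\hat W+\hat\chi$, and $0<(c_t-\eta_t)\hat S<\hat\kappa$ by (2). Lemma 4.4(b) now yields
$$\hat W-\hat q/\hat\kappa\le\hat\chi\le\hat W+\hat\kappa. \tag{15}$$
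By Lemma 4.4(a) and (d),
$$\mathbb E_t\hat\Delta\ge\hat\lambda\,(\hat\lambda\hat\rho-\mathbb E_t\hat q)_+. \tag{16}$$
The right side increases in $\hat\lambda$. Replacing $\hat\lambda$ by $2\hat\rho/D=r/\sqrt2$ proves (13).

Let $a=\langle\hat\lambda^2\hat\rho\rangle^{1/3}$. From $\hat\lambda\le2\hat\rho\le D\hat\lambda$ and Hölder's inequality,
$$\langle\hat\rho\rangle\le D^{2/3}a,\qquad\langle\hat\lambda^2\rangle\le Ca^2,\qquad\langle\hat\lambda\hat\rho\rangle\le D^{1/3}a^2.$$
Inequalities (10), (11) and (16) give
$$a^3\le\langle\hat\rho\rangle+\langle\hat\lambda\hat q\rangle\le D^{2/3}a+Ca(1+D^{1/6}a).$$
Thus $a\le CD^{1/3}$, and so $\langle\hat\rho\rangle\le CD$ and $\langle\hat q^2\rangle\le CD$.

By (15), $\hat\chi\le\hat W_++\min(\hat\kappa,\hat\chi)$. Lemma 4.4 gives $\min(\hat\kappa,\hat\chi)^3\le\hat\Delta$ and $\hat s^2\le\hat q$. Hence
$$\langle\hat\chi\rangle\le\langle\hat\rho\rangle+\langle\hat q^2\rangle^{1/4}+\langle\hat\Delta\rangle^{1/3}\le\langle\hat\rho\rangle+CD^{1/3}. \tag{17}$$
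This completes the proof of (12).

**Step 3: the sharp upper bound on $\hat\rho$.** We have $|r_{t+1}-r_t|\lesssim1/t$ and
$$t(\mathbb E_tr_{t+1}-r_t)=r\bigl(\tfrac12-\mathbb E_t\hat\Delta/\hat\rho\bigr).$$
Apply (9) to $X=(r-1)_+^2$, whose derivative in $r$ is Lipschitz. With $y=r(r-1)_+$, inequality (13) allows a choice of $Y$ such that
$$Y+X/2\le-y^2+Cy\,\mathbb E_tJ/D\le-y^2/2+C\,\mathbb E_tJ^2/D^2.$$
By (12), $\mathbb E(r_N-1)_+^2+\langle y^2\rangle\le C\delta^2$. It follows that
$$\mathbb Er_N\le1+C\delta,\qquad\langle(r^2-1)_+\rangle\le C\delta,\qquad\langle\hat\rho\rangle\le(1+C\delta)\rho_\star. \tag{18}$$

**Step 4: the converse inequality.** Apply Lemma 4.5 with $K=1+\lfloor D\delta/4\rfloor$ and $t_j=\lceil N(j/K)^4\rceil$ for $j\ge1$.

Inequality (12) holds at every horizon $t_j$, since $\varepsilon_1$ is arbitrary and $K\le d$. As $\rho_t$ is nonincreasing, $\mathbb E\rho_{t_j}\le C\sigma\rho_\star/\sqrt{t_j}$. In the first block, the terms $\rho_t-\rho_{t_1}$ contribute at most $C\sigma\rho_\star\sqrt N/K^2$. By summation by parts, the corresponding terms in the other blocks contribute at most
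$$\frac{CN}{K^4}\sum_{j=2}^Kj^3\,\mathbb E[\rho_{t_{j-1}}-\rho_{t_j}]\le\frac{CN}{K^4}\sum_{j=1}^Kj^2\,\mathbb E\rho_{t_j}\le\frac{C\sigma\rho_\star\sqrt N}K.$$
Our choice of $K$ gives $\rho_\star/K\le C\delta\chi_\star$ and $D^2/(D-K+1)^2\le1+C\delta$. Also $\rho_\star\chi_\star=D^2/8$. Dividing Lemma 4.5 by $2\sigma\sqrt N$ and using (12), we obtain
$$\chi_\star\,\mathbb E[1/r_N]\le\langle\hat\chi\rangle+C\delta\chi_\star. \tag{19}$$

**Step 5: the sharp upper bound on $\hat\chi$.** We claim that
$$\langle\hat\chi\rangle\le(1+C\delta)\chi_\star. \tag{20}$$
For GP-EIMS this follows from (17) and (18).

For the other algorithms, let $\omega=D\hat\kappa/(2\hat\rho)\ge1$, so that $\hat\kappa=\theta\omega r$. By Lemma 4.4(d) and $\hat\rho\gtrsim1$, the quantity $\sigma^2D^2/(4\rho_t)$ increases by at least $\omega_t^2\chi_t-\mathfrak o(h)$ in round $t$. Hence $\chi_\star\mathbb E[1/r_N]\ge\langle\omega^2\hat\chi\rangle$. Comparing with (19),
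$$\langle(\omega^2-1)\hat\chi\rangle\le C\delta\chi_\star.$$

By (14), $\hat\chi\le G(\nu\theta^2\omega^2r^2,1)/(2\theta\omega r)$. If $\omega r\le1$, monotonicity and homogeneity bound this by $\chi_\star$. Otherwise the Lipschitz bound gives $\hat\chi\le\chi_\star(1+C(\omega r-1))$. Since $2(\omega r-1)\le(\omega^2-1)+(r^2-1)$, in all cases
$$\hat\chi\le\chi_\star+C(\omega^2-1)\hat\chi+C\chi_\star(r^2-1)_+.$$
Averaging and using (18) proves (20).

**Step 6: conclusion.** Inequalities (18) and (20) give the upper bound, because $2(\rho_\star+\chi_\star)=\Psi(D,\beta)$.

For the lower bound, use $\mathbb E[1/r_N]\ge1/\mathbb Er_N$ in (19). Combining the result with (20), and then with (18), gives
$$\mathbb Er_N\ge(1+C\delta)^{-1},\qquad\langle\hat\chi\rangle\ge(1-C\delta)\chi_\star.$$
The first inequality holds for all $N\in[\varepsilon_1T,T]$. Letting $\varepsilon_1\to0$ gives $\langle\hat\rho\rangle_T\ge(1-o(1))\rho_\star/(1+C\delta)$.

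These bounds prove the lower bound when $\delta$ is below a small absolute constant. For larger $\delta$ we have $\chi_\star=\rho_\star\beta/(D+2)\le C\rho_\star$, so the bound on $\langle\hat\rho\rangle_T$ suffices after enlarging $C$. Finally, average over $\mathcal D_n$ and use that $d^*=D$ w.o.p. on $\mathcal E_T$. ∎

### C.2 Proof of Corollary 4.7

For (i) and (iii), Lemmas 4.2 and 4.3 give
$$\mathbb E[R_T;\mathcal E_T^c]\le\bigl(T\,\mathrm{polylog}\cdot\Lambda^{-1/3}\bigr)^{1/2}=o(\sqrt T).$$
Now sum Theorem 4.6 over $D$. In (i), $\beta\to\infty$, so $\Psi(D,\beta)\sim D\sqrt{\beta/(2D+4)}$. In (iii), $\Psi(D,D+2)=\sqrt2D$ and the relative error is $O(D^{-1/2})$.

For (ii), $\beta=M_D^2\in[2/\pi,2]$, so $\Psi(D,\beta)\ge D^{3/2}/2$. The regret outside $\mathcal E_T$ is nonnegative. ∎

## Appendix D. Proof of Theorem 4.8

Write $\nu=\nu_T$. The prior has full support in $C(\mathcal X)$, so the maximizer is interior with positive probability. By Lemma A.2, there is a fixed $L$ such that, with positive probability, $f$ is $L$-regular at an interior point. We work on this event, and constants may depend on $L$.

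Let $B^2=1.1(d+2)\log T$. With probability tending to one, $|\xi_t(x)|\le B\sigma_t(x)$ for all $x$ and all $t\le T$. This follows from a union bound over $t$ and a grid of mesh $h/\mathrm{polylog}$, using the norm bounds of Lemma A.1 and $\sigma_t\ge h/C$.

For $t\ge T/2$ and large $T$, we have $c_t^2\ge2\nu_t/\pi\ge1.2(d+2)\log T$. Thus $B\le0.96\,c_t$. Since $x_{t+1}$ maximizes $\mu_t+c_t\sigma_t$,
$$\sigma_t(x)\le C\Bigl(S_t+\frac{f^*-f(x)}{\sqrt\nu}\Bigr)\quad\text{for all }x\text{ and }T/2\le t<T. \tag{21}$$

We may assume $R_T\le\sqrt{\nu T}$, since otherwise the desired bound already holds. Then at least $T/5$ of these rounds query the set
$$\mathcal B=\{x:f^*-f(x)\le4\sqrt\nu\,h\}.$$
Put $\varsigma_t=\max_{\mathcal B}\sigma_t$. By (21) and $S_t\ge h/C$, we have $\varsigma_t\le CS_t$.

By (R1), $\mathcal B$ has diameter $\lesssim\sqrt h$. The remainder of a quadratic Taylor approximation on $\mathcal B$ therefore has standard deviation $\mathfrak o(h)$. Suppose that, from a time $s$, there are $m$ queries in $\mathcal B$ before $\varsigma_t$ drops below $\varsigma_s/2$. Inequality (7) gives $m\varsigma_s^2\le C\log(2+m\varsigma_s^2)$, so $m\le C/\varsigma_s^2$.

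Let $t$ be the last round that queries $\mathcal B$. Summing over the successive halvings gives $T/5\le C/\varsigma_t^2$. Hence $S_t\le\varsigma_t\le Ch$, and (21) implies
$$\sigma_T(x)\le C\bigl(h+|x-x^*|^2/\sqrt\nu\bigr).$$

Take a central difference at $x^*$ with step $\delta=(\sqrt\nu\,h)^{1/2}$. The time-$T$ posterior variance of $\partial_1f(x)$, evaluated at $x=x^*$, is then at most
$$C(h/\delta+\delta^{1+\alpha})^2\le Ch/\sqrt\nu.$$
By (5), (6) and (R1), the same variance is at least $1/(C(1+R_T))$. Therefore $R_T\ge\sqrt{\nu T}/C-1$ with probability bounded away from zero. ∎
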